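# A Short Proof of the Kuhn–Tucker Necessary Condition in Multiobjective Generalized Fractional Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gao and Rong obtained a Kuhn–Tucker necessary condition for weakly efficient solutions of a nondifferentiable multiobjective generalized fractional program. It assumes a generalized Abadie constraint qualification, and that the linearized feasible set meets the relative interior of the convex constraint set. We give a short elementary proof. The unit normals of the constraint set are placed alongside the gradients of the objectives, and all multipliers then come from separating one compact set from one finitely generated cone. As in the original proof, the nonsmooth terms are Lipschitz near the solution. A supplement treats terms that are only convex on the constraint set, using subdifferentials relative to that set and omitting terms with a zero coefficient.

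**Key words:** multiobjective generalized fractional programming, Kuhn–Tucker condition, constraint qualification, relative interior, separation

**Mathematics Subject Classification:** 90C32, 90C46, 90C47

## 1 Introduction

This note concerns the problem

$$
\text{(FVP)}\qquad \min\ E(x)=(E_1(x),\dots,E_p(x))^T\quad\text{s.t.}\quad g(x)\le 0,\ x\in X,
$$

with objectives

$$
E_i(x)=\max_{y\in Y}\frac{f_i(x,y)+\Phi_i(x)}{h_i(x,y)-\Psi_i(x)},\qquad i=1,\dots,p.
$$

The standing assumptions, for every $i$, come from [1]:

(a) $X\subset\mathbb R^n$ is convex, $Y\subset\mathbb R^m$ is compact, and both are nonempty;

(b) $g=(g_1,\dots,g_r)^T:\mathbb R^n\to\mathbb R^r$ is of class $C^1$;

(c) $f_i,h_i:X\times Y\to\mathbb R$ have jointly continuous gradients $\nabla_xf_i,\nabla_xh_i$;

(d) $f_i(x,\cdot)$ and $-h_i(x,\cdot)$ are upper semicontinuous for each $x\in X$;

(e) $\Phi_i,\Psi_i:\mathbb R^n\to\mathbb R$ are convex on $X$;

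(f) $f_i+\Phi_i\ge0$ and $h_i-\Psi_i>0$ on $X\times Y$.

Multiplier rules of the form studied here go back to Schmitendorf's work on minimax problems [2]. Building on [3–6], Gao and Rong [1, Theorem 3.2] proved one for (FVP) under a generalized Abadie constraint qualification. Their proof passes to an auxiliary vector problem and takes its linearization from an argument in [5]. It then applies a minimax lemma from [6], an alternative theorem from [7] for affine inequalities on the relative interior of a convex set, and Clarke's formula for the subdifferential of a maximum. Recent treatments of related problems use comparable tools. Dolgopolik [8] combines the derivative formula for a maximum with conic duality, under Robinson's qualification. Nam, Sandine and Tran-Dinh [9] handle affine constraints by the normal cone formula for the intersection of a convex set and a polyhedron. That formula is usually derived from Rockafellar's polyhedral separation theorem ([7, Theorem 20.2]; see also [10]).

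We prove the theorem of Gao and Rong without these tools. The directions that enter $\operatorname{ri}X$ are described by *strict* linear inequalities indexed by a *compact* set of unit normals. Descent directions are described in the same way, so the constraint $x\in X$ can be treated as one more objective. The individual ingredients are classical. Linearizing along tangent directions follows Abadie [11], clearing denominators follows Dinkelbach [12], and the subsequence argument in Lemma 3.1 is Danskin's [13]. Representing a set constraint by its interior directions is an idea of Dubovitskii and Milyutin [14]. The separation step is the usual proof of the semi-infinite Motzkin theorem [15], followed by Carathéodory's theorem as in John [16]. Our contribution is the way these are combined.

Section 2 fixes notation and describes the unit normals. Section 3 proves the theorem in the locally Lipschitz setting in which the proof in [1] operates. Section 4, which is not needed for Section 3, covers functions that satisfy (e) but are not Lipschitz near the solution.

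## 2 Preliminaries

Let $S=\{x\in X:g(x)\le0\}$ and fix $\bar x\in S$. We write

$$
\begin{aligned}
I(\bar x)&=\{j:g_j(\bar x)=0\},\\
Z(\bar x)&=\{x\in\mathbb R^n:\nabla g_j(\bar x)^T(x-\bar x)\le0\ \text{ for } j\in I(\bar x)\},\\
N_X(\bar x)&=\{\nu\in\mathbb R^n:\nu^T(x-\bar x)\le0\ \text{ for } x\in X\},\\
\Lambda^+&=\{\lambda\in\mathbb R^p_+:\lambda_1+\dots+\lambda_p=1\}.
\end{aligned}
$$

The tangent cone $T(S,\bar x)$ consists of the vectors $d$ for which there are $\tau_k\downarrow0$ and $d_k\to d$ with $\bar x+\tau_kd_k\in S$.

Let $Y_i(\bar x)$ be the set of $y\in Y$ attaining the maximum $E_i(\bar x)$. By (d) and (f), the ratios are upper semicontinuous in $y$. Hence all the maxima are attained, and $Y_i(\bar x)$ is nonempty and compact. Let $K(\bar x)$ be the set of triples $(s,t,y)$, with $t=(t^i_l)$ and $y=(y^i_l)$, such that

$$
1\le s\le n+1,\qquad t_l^i\ge0,\qquad \sum_{l=1}^st_l^i=1,\qquad y_l^i\in Y_i(\bar x)\qquad(1\le i\le p,\ 1\le l\le s).
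$$

**Definition 2.1.** The point $\bar x$ is a *weakly efficient solution* of (FVP) if no $x\in S$ satisfies $E_i(x)<E_i(\bar x)$ for all $i$.

**Definition 2.2** ([4, 1]). The *generalized Abadie constraint qualification* (EACQ) holds at $\bar x$ if $x-\bar x\in T(S,\bar x)$ for every $x\in\operatorname{ri}X\cap Z(\bar x)$.

We use the following textbook facts [7, Sections 6, 11, 17 and 19].

- The relative interior of a nonempty convex set is convex and dense in that set.
- Two disjoint nonempty convex sets in a Euclidean space can be separated by a hyperplane. The separation is strong if one set is compact and the other is closed.
- Each point of the convex hull of a subset of $\mathbb R^n$ is a convex combination of at most $n+1$ points of the subset (Carathéodory). In particular, compact sets have compact convex hulls.
- A finitely generated convex cone is closed, being a finite union of cones with linearly independent generators.

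For a function $\theta$ that is Lipschitz near $\bar x$, let $\partial\theta(\bar x)$ be the Clarke subdifferential. If $\theta$ is convex on $\mathbb R^n$, the Lipschitz property is automatic and $\partial\theta(\bar x)$ is the usual subdifferential. The set $\partial\theta(\bar x)$ is nonempty, compact and convex, and its support function is the generalized directional derivative [17, Proposition 2.1.2]. Thus, for each $d$, there is $\xi\in\partial\theta(\bar x)$ such that

$$
\theta(\bar x+\tau_kd_k)-\theta(\bar x)\le\tau_k\,\xi^Td+o(\tau_k)\qquad\text{whenever }\tau_k\downarrow0,\ d_k\to d. \tag{2.1}
$$

Finally, put

$$
L=\operatorname{span}(X-\bar x),\qquad B=\{\nu\in N_X(\bar x)\cap L:\|\nu\|=1\}.
$$

The set $B$ is compact, possibly empty. Note that $L^\perp\subset N_X(\bar x)$.

**Lemma 2.3.** *Let $d\in L$. Then $\bar x+\tau d\in\operatorname{ri}X$ for some $\tau>0$ if and only if $\nu^Td<0$ for all $\nu\in B$.*

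*Proof.* Suppose $\bar x+\tau d\in\operatorname{ri}X$ and $\nu\in B$. For small $\varepsilon>0$ we have $\bar x+\tau d+\varepsilon\nu\in X$, so $\tau\nu^Td+\varepsilon\le0$.

Conversely, suppose the ray $\{\tau d:\tau>0\}$ misses $\operatorname{ri}X-\bar x$. Separating these sets in $L$ gives a unit vector $\nu\in L$ with $\nu^T(x-\bar x)\le\tau\nu^Td$ for all $\tau>0$ and all $x\in\operatorname{ri}X$, hence for all $x\in X$. Letting $\tau\downarrow0$ shows that $\nu\in B$. Taking $x=\bar x$ shows that $\nu^Td\ge0$. ∎

## 3 Optimality Conditions

In this section $\Phi_i$ and $\Psi_i$ are Lipschitz near $\bar x$. Put $\bar e_i=E_i(\bar x)\ge0$ and

$$
\begin{aligned}
\theta_i&=\Phi_i+\bar e_i\Psi_i, & F_i(x,y)&=f_i(x,y)-\bar e_ih_i(x,y)+\theta_i(x),\\
D_i&=\partial\Phi_i(\bar x)+\bar e_i\partial\Psi_i(\bar x),\qquad & v_i(x,y)&=\nabla_xf_i(x,y)-\bar e_i\nabla_xh_i(x,y).
\end{aligned}
$$

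By (f), $F_i(x,y)$ has the same sign as the $i$-th ratio minus $\bar e_i$. So the upper semicontinuous function $F_i(\bar x,\cdot)$ is nonpositive and vanishes exactly on $Y_i(\bar x)$. Define the nonempty compact set

$$
A=\{v_i(\bar x,y)+\xi:\ 1\le i\le p,\ y\in Y_i(\bar x),\ \xi\in D_i\}. \tag{3.1}
$$

**Lemma 3.1.** *If $\bar x$ is weakly efficient and $d\in T(S,\bar x)$, then $a^Td\ge0$ for some $a\in A$.*

*Proof.* Take $x_k=\bar x+\tau_kd_k\in S$ with $\tau_k\downarrow0$ and $d_k\to d$. By weak efficiency, for each $k$ there are an index $i$ and a point $y_k\in Y$ with $F_i(x_k,y_k)\ge0$. Pass to a subsequence on which $i$ is constant and $y_k\to y$. The mean value theorem on $[\bar x,x_k]\subset X$, together with (c), gives

$$
\begin{aligned}
0\le-F_i(\bar x,y_k)&\le F_i(x_k,y_k)-F_i(\bar x,y_k)\\
&=\tau_kv_i(\bar x,y)^Td+\theta_i(x_k)-\theta_i(\bar x)+o(\tau_k).
\end{aligned}\tag{3.2}
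$$

Apply (2.1) to $\Phi_i$ and $\Psi_i$. The last expression is then at most $\tau_ka^Td+o(\tau_k)$, where $a=v_i(\bar x,y)+\xi$ for some $\xi\in D_i$. It follows that $a^Td\ge0$ and that $F_i(\bar x,y_k)\to0$. Upper semicontinuity gives $F_i(\bar x,y)\ge0$. Hence $y\in Y_i(\bar x)$ and $a\in A$. ∎

**Theorem 3.2** (Gao and Rong [1, Theorem 3.2]). *Assume (a)–(f), and let $\bar x$ be a weakly efficient solution of (FVP) near which all $\Phi_i,\Psi_i$ are Lipschitz. Suppose that EACQ holds at $\bar x$ and that $\operatorname{ri}X\cap Z(\bar x)\ne\emptyset$. Then, with $\bar e=E(\bar x)\in\mathbb R^p_+$, there are $(s,t,y)\in K(\bar x)$, $\lambda\in\Lambda^+$ and $\bar u\in\mathbb R^r_+$ such that*

$$
\begin{aligned}
0\in{}&\sum_{i=1}^p\lambda_i\Big\{\sum_{l=1}^st_l^i\big(\nabla_xf_i(\bar x,y_l^i)-\bar e_i\nabla_xh_i(\bar x,y_l^i)\big)+\partial\Phi_i(\bar x)+\bar e_i\partial\Psi_i(\bar x)\Big\}\\
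&+\sum_{j=1}^r\bar u_j\nabla g_j(\bar x)+N_X(\bar x),
\end{aligned}\tag{3.3}
$$

$$
f_i(\bar x,y_l^i)-\bar e_ih_i(\bar x,y_l^i)+\Phi_i(\bar x)+\bar e_i\Psi_i(\bar x)=0\quad\text{for all }i,l, \tag{3.4}
$$

$$
\sum_{j=1}^r\bar u_jg_j(\bar x)=0. \tag{3.5}
$$

*Proof.* Consider the finitely generated, hence closed, cone

$$
C=\Big\{\sum_{j\in I(\bar x)}u_j\nabla g_j(\bar x):u_j\ge0\Big\}+L^\perp .
$$

We claim that the compact set $\operatorname{co}(A\cup B)$ meets $-C$. Otherwise, strong separation gives a vector $d$ with

$$
w^Td<0\quad(w\in A\cup B),\qquad\qquad c^Td\le0\quad(c\in C).
$$

The inequalities for $C$ say that $d\in L$ and $\bar x+\tau d\in Z(\bar x)$ for all $\tau>0$. By Lemma 2.3, those for $B$ give $\bar x+\tau d\in\operatorname{ri}X$ for some $\tau>0$. EACQ now yields $\tau d\in T(S,\bar x)$, and the inequalities for $A$ contradict Lemma 3.1. This proves the claim.

By Carathéodory's theorem,

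$$
\mu_1w_1+\dots+\mu_qw_q+c=0,\qquad 1\le q\le n+1,\quad\mu_l>0,\quad w_l\in A\cup B,\quad c\in C.
$$

Take $x_0\in\operatorname{ri}X\cap Z(\bar x)$. Then $c^T(x_0-\bar x)\le0$, and $\nu^T(x_0-\bar x)<0$ for all $\nu\in B$ by Lemma 2.3. So the $w_l$ cannot all lie in $B$. Number those outside $B$ as $w_1,\dots,w_s\in A$, and rescale so that $\mu_1+\dots+\mu_s=1$. The remaining terms $\mu_lw_l$ and the $L^\perp$-part of $c$ belong to the convex cone $N_X(\bar x)$. Therefore

$$
0\in\sum_{l=1}^s\mu_lw_l+\sum_{j=1}^r\bar u_j\nabla g_j(\bar x)+N_X(\bar x), \tag{3.6}
$$

where $\bar u\ge0$ and $\bar u_j=0$ for $j\notin I(\bar x)$. In particular, (3.5) holds.

It remains to group the terms by objective. Write $w_l=v_{i(l)}(\bar x,y_l)+\xi_l$ as in (3.1), and put $\lambda_i=\sum_{l:\,i(l)=i}\mu_l$, so that $\lambda\in\Lambda^+$. If $i(l)=i$, set $y_l^i=y_l$ and $t_l^i=\mu_l/\lambda_i$. Otherwise choose any $y_l^i\in Y_i(\bar x)$, and set $t_l^i=0$ if $\lambda_i>0$ and $t_l^i=1/s$ if $\lambda_i=0$. Then $(s,t,y)\in K(\bar x)$, which gives (3.4). Since $D_i$ is convex, $\sum_{l:\,i(l)=i}\mu_l\xi_l\in\lambda_iD_i$. Hence (3.6) gives (3.3). ∎

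**Remark 3.3.** The two qualification hypotheses are each used once. EACQ produces a relation of Fritz John type among $A$, $B$ and $C$. The point $x_0$ shows that this relation involves $A$. The proof needs only local weak efficiency, and it gives multipliers for which at most $n+1$ of the products $\lambda_it_l^i$ are nonzero.

## 4 Convex Terms without the Lipschitz Property

Read literally, (e) allows $\Phi_i$ and $\Psi_i$ to be non-Lipschitz, or even discontinuous, at a boundary point $\bar x$ of $X$. The Lipschitz calculus used in [1] does not apply there, and $\partial$ has to be given a meaning. In this section we use the subdifferential relative to $X$,

$$
\partial\theta(\bar x)=\{\xi:\theta(x)-\theta(\bar x)\ge\xi^T(x-\bar x)\ \text{ for all }x\in X\}, \tag{4.1}
$$

and we omit terms with a zero coefficient, that is, $0\cdot\emptyset=\{0\}$. This convention matters only when some subdifferential is empty, and then it cannot be avoided.

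**Example 4.1.** Let $X=[0,1]$, $g\equiv-1$, $E_1(x)=\Phi_1(x)=1-\sqrt x$ on $X$, and $E_2\equiv0$. The point $\bar x=0$ is weakly efficient and satisfies both qualification hypotheses. However, $\partial\Phi_1(0)=\emptyset$, so (3.3) can hold only if the first term is omitted.

**Theorem 4.2.** *With $\partial$ defined by (4.1) and the convention $0\cdot\emptyset=\{0\}$, Theorem 3.2 holds without the Lipschitz assumption.*

*Proof.* Extend the restrictions of $\Phi_i,\Psi_i,\theta_i$ to $X$ by $+\infty$. The subdifferential of a sum of proper convex functions with a common domain is the sum of their subdifferentials [7, Theorem 23.8]. Hence $\partial\theta_i(\bar x)=\partial\Phi_i(\bar x)+\bar e_i\partial\Psi_i(\bar x)$. Define $A$ by (3.1), now with the closed convex sets $D_i=\partial\theta_i(\bar x)\cap L$. The proof of Theorem 3.2 used Lemma 3.1 for directions in $\operatorname{ri}X-\bar x$, and the compactness of $A\cup B$. We check these two points.

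First, repeat the proof of Lemma 3.1 up to (3.2), assuming also that $\bar x+d\in\operatorname{ri}X$. Fix $\tau\in(0,1)$. Then $\bar x+\tau d\in\operatorname{ri}X$ and $d_k\in L$. For large $k$, convexity gives

$$
\frac{\theta_i(x_k)-\theta_i(\bar x)}{\tau_k}\le\frac{\theta_i(\bar x+\tau d_k)-\theta_i(\bar x)}{\tau}.
$$

A convex function is continuous on the relative interior of its domain [7, Theorem 10.1]. Letting $k\to\infty$ and then $\tau\downarrow0$, we see that the upper limit of the left side is at most $\sigma(d)$, where $\sigma=\theta_i'(\bar x;\cdot)$ is the directional derivative. By (3.2), $\sigma(d)>-\infty$.

The function $\sigma$ is convex and positively homogeneous. Its domain lies between $X-\bar x$ and $L$, so $d$ is a relative interior point of that domain. A convex function that is finite at such a point has a subgradient there [7, Theorems 7.2 and 23.4]. Let $\xi$ be one for $\sigma$ at $d$; after projection we may assume $\xi\in L$. Homogeneity gives $\xi^Td=\sigma(d)$ and

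$$
\xi^T(x-\bar x)\le\sigma(x-\bar x)\le\theta_i(x)-\theta_i(\bar x)\qquad(x\in X).
$$

Thus $\xi\in D_i$ and $\theta_i(x_k)-\theta_i(\bar x)\le\tau_k\xi^Td+o(\tau_k)$. The proof of Lemma 3.1 now ends as before.

Second, $A$ is closed, being a finite union of sums of a compact set and a closed set, but it may be unbounded. Put $\hat A=\{a/(1+\|a\|):a\in A\}$. Suppose $a_k\in A$, $\|a_k\|\to\infty$ and $a_k/(1+\|a_k\|)\to\nu$. Along a subsequence, $a_k$ differs by a bounded vector from some $\xi_k\in D_i$, with $i$ fixed. So $\xi_k/\|\xi_k\|\to\nu$. Dividing the inequality in (4.1) for $\xi_k$ by $\|\xi_k\|$ and passing to the limit gives $\nu\in B$. Hence $\hat A\cup B$ is compact.

Positive rescaling does not change the sign of $a^Td$, so the proof of Theorem 3.2 gives (3.6) with $\hat A$ in place of $A$. Absorbing the scale factors into the $\mu_l$ and normalizing again gives (3.6) for $A$. The grouping of terms is unchanged; if $D_i$ is empty, then $\lambda_i=0$. ∎

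## References

[1] Y. Gao and W. Rong, Optimality conditions and duality in multiobjective generalized fractional programming with generalized convexity, *Pacific Journal of Optimization* 5 (2009).

[2] W.E. Schmitendorf, Necessary conditions and sufficient conditions for static minmax problems, *Journal of Mathematical Analysis and Applications* 57 (1977) 683–693.

[3] Z.K. Xu, Constraint qualifications in a class of nondifferentiable mathematical programming problems, *Journal of Mathematical Analysis and Applications* 302 (2005) 282–290.

[4] H.Z. Luo, A note on constraint qualifications for a class of nondifferentiable programming problems, *Journal of Zhejiang University of Technology* 34 (2006) 467–469 (in Chinese).

[5] H.Z. Luo, H.X. Wu and Y.H. Zhu, K-T type necessary conditions for a class of nondifferentiable minimax fractional programming, *OR Transactions* 10 (2006) 99–106 (in Chinese).

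[6] H.Z. Luo and H.X. Wu, On necessary conditions for a class of nondifferentiable minimax fractional programming, *Journal of Computational and Applied Mathematics* 215 (2008) 103–113.

[7] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[8] M.V. Dolgopolik, A unified study of necessary and sufficient optimality conditions for minimax and Chebyshev problems with cone constraints, arXiv:2003.01759.

[9] N.M. Nam, G. Sandine and Q. Tran-Dinh, Lagrange multipliers and duality with applications to constrained support vector machine, arXiv:2501.01082.

[10] D.V. Cuong, B.S. Mordukhovich, N.M. Nam and G. Sandine, Generalized differentiation and duality in infinite dimensions under polyhedral convexity, arXiv:2106.15777.

[11] J. Abadie, On the Kuhn–Tucker theorem, in *Nonlinear Programming*, North-Holland, Amsterdam, 1967, pp. 19–36.

[12] W. Dinkelbach, On nonlinear fractional programming, *Management Science* 13 (1967) 492–498.

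[13] J.M. Danskin, The theory of max-min, with applications, *SIAM Journal on Applied Mathematics* 14 (1966) 641–664.

[14] A.Ya. Dubovitskii and A.A. Milyutin, Extremum problems in the presence of restrictions, *USSR Computational Mathematics and Mathematical Physics* 5 (1965) 1–80.

[15] M.A. Goberna and M.A. López, *Linear Semi-Infinite Optimization*, Wiley, Chichester, 1998.

[16] F. John, Extremum problems with inequalities as subsidiary conditions, in *Studies and Essays Presented to R. Courant on his 60th Birthday*, Interscience, New York, 1948, pp. 187–204.

[17] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.
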